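\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title{Graphs of Bounded Eigenvalue Multiplicity Can Be\\ Canonicalized in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cubic bound for isomorphism of graphs with a simple spectrum dates from 1979, and it is also the cost of the recent PRiSM canonicalization. We go below it, for every fixed eigenvalue multiplicity. For all $m$ and $\varepsilon>0$, graphs on $n$ vertices whose eigenvalues have multiplicity at most $m$ can be canonicalized in $O(n^{\omega+\varepsilon})$ bit operations, where $\omega<2.372$ is the matrix multiplication exponent. Isomorphism testing and the computation of automorphism groups take the same time. The algorithm is randomized, with one seed shared by all inputs. It uses exact arithmetic and never computes an eigenvector. The proof covers the graph by pieces whose remaining ambiguity is abelian, and then computes in the resulting permutation group without forming long products of generators. The same bound follows for graphs with bounded color classes.
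\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) and graph Transformers are often supplied with Laplacian eigenvectors as positional encodings \cite{dwivedi}. These encodings depend on the order of the vertices and on a choice of basis in every eigenspace. A canonicalization removes both ambiguities without losing information. Hordan, Dym and Seppelt \cite{hds} showed why this is worth doing: no level of the Weisfeiler--Leman (WL) hierarchy identifies all multigraphs with a simple spectrum, whereas their canonicalization PRiSM does.

We ask what such a guarantee has to cost. On a full eigendecomposition PRiSM takes cubic time, like the 1979 algorithm of Leighton and Miller \cite{lm}. It must decide equalities between eigenvector entries, which are irrational in general. It also becomes a heuristic once an eigenvalue repeats, and this happens in more than $60\%$ of the molecules sampled in \cite{hds}. Complete polynomial-time algorithms for bounded multiplicity do exist \cite{bgm,ep,ar}, but we know of no subcubic bound for any multiplicity, including one. In comparison, an approximate eigendecomposition costs little more than a matrix product \cite{banks}.

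Our main result is that a complete and exact canonicalization has the same exponent as a matrix product, whatever the fixed bound on the multiplicity. Two obstacles arise. Fixing a basis of an $m$-dimensional eigenspace takes $m$ vertices, and we cannot afford to try all $m$-tuples. Moreover, the remaining ambiguity is no longer a vector space over $\ZZ_2$. It is a permutation group that need not even be solvable, and elimination in such a group by the usual method takes cubic time.

Our contributions are the following.

\begin{enumerate}
\item \textbf{Canonicalization in matrix multiplication time} (Theorem~\ref{thm:main}). For each fixed multiplicity, a randomized algorithm with a shared seed computes a canonical form and the automorphism group in $O(n^{\omega+\varepsilon})$ bit operations. This gives a subcubic isomorphism test, which also applies to graphs with bounded color classes.
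\item \textbf{A cover by abelian charts} (Theorem~\ref{thm:charts}). Every graph of bounded multiplicity is covered by a family of only $O(n)$ local vertex orders, organized into orbits of abelian groups. One matrix inverse modulo a small prime provides all the spectral information needed to find them.
\item \textbf{Fast elimination in permutation groups} (Theorem~\ref{thm:solver}). In a product of $O(n)$ groups of bounded order, canonical images and stabilizers for $O(n)$ bounded actions can be computed with polylogarithmically many matrix products.
\end{enumerate}

Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} states the main theorem and its consequences, and Section~\ref{sec:tools} states its two ingredients. Complete proofs are in the appendices.

\section{Related Work}\label{sec:rw}

\paragraph{Isomorphism for bounded eigenvalue multiplicity.}
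Babai, Grigoryev and Mount \cite{bgm} gave a deterministic $n^{4m+O(1)}$ algorithm and a Las Vegas $n^{2m+O(1)}$ algorithm. Babai \cite{babai86} gave a parallel algorithm, and F\"urer \cite{furer95} one that avoids numerical computation. Evdokimov and Ponomarenko \cite{ep} obtained time $f(m)n^{O(1)}$ through coherent configurations and Jordan's theorem on large abelian subgroups. Arvind and Rattan \cite{ar} improved the function $f$. Our subject is the exponent of $n$. Like \cite{ep}, we exploit large abelian subgroups, but we do not compute the coherent closure. Near-quadratic canonicalization is known for random graphs, see \cite{vz}; our bound holds for every input in the class.

\paragraph{Permutation groups with small orbits.}
Bounded color classes were treated by Babai \cite{babai79}, using random elements along a subgroup chain, and by Furst, Hopcroft and Luks \cite{fhl}. The division of such groups into abelian layers, handled by linear algebra, and nonabelian layers, handled by linking simple factors, comes from the parallel algorithms of Luks \cite{luks86} and Luks and McKenzie \cite{lmck}; see also \cite{akv}. We use this division too. What we add is an implicit representation of subgroups that makes it subcubic. We reduce the number of constraints by sampling, in the manner of Clarkson \cite{clarkson}.

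\paragraph{Spectral invariants and positional encodings.}
The entries of the eigenprojections were used as edge colors in \cite{furer10,zhang}. Networks built on these colors are incomplete on simple spectra, as are several methods for removing sign ambiguity \cite{lim,ma}; see \cite{hordan25,hds}. Maehara \cite{maehara} studies which homomorphism counts identify graphs with a simple spectrum. PRiSM shows that, for a simple spectrum, refinement by these colors produces classes that are affine spaces over $\ZZ_2$, and then solves one global system. That plan is the starting point of this paper, and our charts take the place of those affine spaces.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphs and Spectral Colors}

A \emph{graph} on $V=[n]$ is a symmetric integer matrix $A$ whose entries are bounded by a fixed polynomial in $n$. This includes adjacency matrices and Laplacians, with vertex labels placed on the diagonal. Write $A=\sum_\lambda\lambda P_\lambda$, where $P_\lambda$ is the orthogonal projection onto the eigenspace of $\lambda$. The \emph{multiplicity} of $A$ is $\max_\lambda\operatorname{rank}P_\lambda$. The \emph{spectral color} of a pair of vertices is
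\[
c(u,v)=\bigl(P_\lambda(u,v)\bigr)_\lambda .
\]
It determines $A(u,v)$. Since $\sum_\lambda P_\lambda=I$, it also determines whether $u=v$.

\subsection{Running Time}

Fix $m$ and $\varepsilon>0$. The word \emph{bounded} and all asymptotic notation refer to constants that may depend on them, and $\Ot$ hides a factor $(\log n)^{O(1)}$. We assume that $n$ is large, since graphs of bounded size can be treated by brute force.

Let $\omega$ be the exponent of matrix multiplication in characteristic zero, and put $\tau=n^{\omega+\varepsilon/2}$. Integer matrices of size $O(n)$ with $O(\log n)$-bit entries can be multiplied in $\Ot(\tau)$ bit operations. Modulo a prime with $O(\log n)$ bits, the same time suffices for inverses, kernels, and the lexicographically first basis among the columns \cite{bh,imh}. It is known that $\omega<2.372$ \cite{alman}, and a recent preprint gives $\omega\le 9/4$ \cite{openai}.

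\subsection{Shared Seeds}

All random choices are read from a \emph{seed} that is the same for all inputs. We call a piece of data \emph{public} if it depends only on the seed and on the isomorphism class of the input. Our task is to find a relabeling of $A$ whose matrix is public.

\emph{With high probability} means with failure probability at most $n^{-b}$, for a constant $b$ as large as we like. We use polynomially many such events. Each is determined by the seed and the isomorphism class, and in the proofs we assume that none fails. If the algorithm meets an inconsistency or exceeds its time bound, it returns $A$ unchanged.

The \emph{fingerprint} of a matrix $M$ over a prime field $\FF_q$ is $x^\top My$, where $x$ and $y$ are initial segments of two random vectors. Distinct matrices of the same shape have equal fingerprints with probability at most $2/q$. We take $q$ to be a large polynomial in $n$.

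\section{Canonicalizing graphs of bounded multiplicity}\label{sec:main}

\begin{theorem}[Canonicalization in Matrix Multiplication Time]\label{thm:main}
For every $m$ and $\varepsilon>0$ there is a randomized algorithm that returns a relabeled copy of its input graph after $O(n^{\omega+\varepsilon})$ bit operations. For every graph $A$ of multiplicity at most $m$, the following holds with probability at least $1-n^{-10}$ over the seed: the algorithm returns the same matrix on all $n!$ relabelings of $A$, together with generators of the automorphism group of that matrix.
\end{theorem}

The proof is completed in Appendix~\ref{app:main}. Here we describe its steps.

\begin{proof}[Proof outline]
\textit{Step 1: Spectral colors.} We invert $zI-A$ modulo a random prime, at a random point $z$. Two entries of the inverse agree exactly when the corresponding spectral colors do. From then on, eigenspaces appear only in the analysis.

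\textit{Step 2: Charts.} Among vertices with the same diagonal color, we extend each vertex to a bounded number of short tuples. A potential function shows that after fewer than $2m$ extensions, a constant fraction of all pairs of tuples determine each other. Each tuple in the dense part of this relation then orders many vertices. Repeating this covers $V$ by $O(n)$ local orders. The choices among them are governed by a group $\Gamma=\prod_i E_i\wr S_{k_i}$, with $E_i$ abelian and $k_i$ bounded.

\textit{Step 3: Elimination.} The graph is now described by $O(n^2)$ short records on which $\Gamma$ acts. We put $O(n)$ randomly chosen records into canonical position and pass to their stabilizer. This halves the number of records that can still move. After $O(\log n)$ rounds all records are public, and the remaining group is the automorphism group.
\end{proof}

\begin{corollary}[Isomorphism Testing]
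Isomorphism of graphs of bounded multiplicity can be tested in $O(n^{\omega+\varepsilon})$ bit operations with one-sided error. A positive answer comes with an isomorphism.
\end{corollary}

\begin{proof}
Run the algorithm on both graphs with the same seed and compare the outputs.
\end{proof}

\begin{corollary}[Bounded Color Classes]
Theorem~\ref{thm:main} also holds for vertex-colored graphs with at most $m$ vertices of each color, with no assumption on the spectrum.
\end{corollary}

\begin{proof}
Let the colors lie in $[n]$, and let $w\ge1$ bound the absolute values of the entries. Add $3nw\,i$ to the diagonal entry of every vertex of color $i$. The new matrix determines the colored graph. Since $\|A\|\le nw$, Weyl's inequality places its eigenvalues in disjoint intervals, one per color, with at most $m$ eigenvalues in each.
\end{proof}

\textbf{Positional encodings.} Applying a deterministic eigensolver to the output of Theorem~\ref{thm:main} gives an eigendecomposition whose vertex order, signs and bases are all public. Rounding in the eigensolver does not affect this, because isomorphic graphs hand it the same integer matrix. Truncating to the first $k$ eigenvectors does not affect it either. The exponent $10$ in the theorem is arbitrary, so one seed serves any fixed dataset of polynomial size with high probability.

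\section{Charts and solvers}\label{sec:tools}

We now state the two results behind Steps 2 and 3.

\begin{definition}[Chart]
Let $B\subseteq V$ have size $s$, and let $E\le S_s$ be abelian. A \emph{chart} with domain $B$ and group $E$ is a set $X=\{\pi\circ\alpha:\alpha\in E\}$, where $\pi\colon[s]\to B$ is a bijection. We call its members \emph{enumerations} of $B$.
\end{definition}

\begin{theorem}[Cover by Abelian Charts]\label{thm:charts}
Given a graph of multiplicity at most $m$, one can compute in time $\Ot(\tau)$, with high probability, a set of charts divided into numbered \emph{types} such that:
\begin{enumerate}
\item the domains cover $V$, and the sizes of all charts and domains sum to $O(n)$;
\item type $i$ consists of a bounded number $k_i$ of charts, all with the same group $E_i\le S_{s_i}$;
\item for a fixed seed, the construction commutes with relabeling the vertices.
\end{enumerate}
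\end{theorem}

\begin{example}
A long cycle has multiplicity two, and its spectral colors correspond to distances. The construction produces two charts of one type. Each has $n$ enumerations, on which the rotations act regularly. A reflection exchanges the two charts, so they cannot be ordered canonically. This is why a type may contain several charts.
\end{example}

Theorem~\ref{thm:charts} is proved in Appendix~\ref{app:charts}. For the second result, consider groups whose elements are stored in $\Ot(n)$ bits and can be multiplied and inverted in time $\Ot(n)$. The \emph{cost} of a map is the time needed to evaluate it on $n$ arguments, divided by $\tau$. A map computable in time $\Ot(n)$ has cost $\Ot(1)$. So does a given linear map between spaces of dimension $O(n)$.

A \emph{small action} of a group $K$ is a coordinatewise action on a product $Y=\prod_jY_j$ of $O(n)$ sets of bounded size. It is given by a map that sends each element to its permutations of the $Y_j$, and its cost is the cost of this map.

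\begin{definition}[Solver]
A \emph{solver} for a public group $\Gamma$ maintains a public subgroup $K$, initially $\Gamma$, under two kinds of calls.
\begin{itemize}
\item \textsc{Sample} returns $n$ public, independent, uniformly random elements of $K$.
\item \textsc{Fix}$(Y,x)$ takes a public small action of $K$ and a point $x\in Y$ whose orbit $Kx$ is public. It returns $g\in K$ such that $gx$ is public, and replaces $K$ by the stabilizer of $gx$. If $x$ is already public, the caller may require $g=1$.
\end{itemize}
\end{definition}

\begin{theorem}[Fast Elimination]\label{thm:solver}
A direct product of $O(n)$ groups of bounded order has a solver that, with high probability, processes $d\le n$ calls with actions of cost at most $\kappa$, where $\kappa\ge1$, in time $(d\kappa\log n)^{O(1)}\tau$.
\end{theorem}

The usual method stores about $n$ generators and updates each of them about $n$ times, at linear cost per update. Our solver stores, for each layer of the group, a map that corrects an element lying in $K$ modulo that layer to an element of $K$. A call to \textsc{Fix} appends a short sequence of local and linear operations to this map. The proof is in Appendix~\ref{app:solver}.

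\section{Conclusion, Limitations and Future Work}

For every fixed eigenvalue multiplicity, exact canonicalization can be done with the exponent of matrix multiplication. If $\omega=2$, this is almost linear in the size of the matrix. We prove no lower bound beyond the input size.

The result has three limitations. The canonical form depends on a random seed and may fail with small probability; we do not know a deterministic subcubic algorithm, even for a simple spectrum. The hidden constants grow very quickly with $m$, and we make no claim of practical speed. Finally, the inputs are integer matrices, and we do not address stability under real perturbations. It would also be interesting to know whether sparse graphs admit near-quadratic time independently of $\omega$.

\appendix

\section{Covering a Graph by Abelian Charts}\label{app:charts}

\subsection{Computing the spectral colors}

\begin{lemma}\label{lem:colors}
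Let $q$ be a random prime in $[n^b,2n^b]$, for a large constant $b$, and let $z\in\FF_q$ be random. With high probability $zI-A$ is invertible over $\FF_q$, and two entries of its inverse are equal exactly when their spectral colors are equal.
\end{lemma}

\begin{proof}
For an indeterminate $t$ we have $(tI-A)^{-1}=\sum_\lambda P_\lambda/(t-\lambda)$. By uniqueness of partial fractions, two pairs have the same color exactly when the corresponding entries of $\operatorname{adj}(tI-A)$ agree in $\ZZ[t]$.

There are at most $n^4$ nonzero differences of entries. Each has degree less than $n$ and a nonzero coefficient with $O(n\log n)$ bits. It therefore vanishes identically modulo only $O(n\log n)$ primes, and has fewer than $n$ roots modulo any other prime. The monic polynomial $\det(tI-A)$ has at most $n$ roots modulo $q$. A union bound finishes the proof.
\end{proof}

We use these entries as names for the colors. In particular, the colors have a public order.

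\subsection{Vertices with the same diagonal color}

Let $C$ be a nonempty set of vertices on which $c(v,v)$ is constant. Write $\delta_\lambda=P_\lambda(v,v)=\|P_\lambda e_v\|^2$ for $v\in C$, so that $\sum_\lambda\delta_\lambda=1$. For a nonempty tuple $\ba$ over $C$, the \emph{cell} of a vertex $u$ over $\ba$ is the set of all $u'\in V$ with $c(v,u')=c(v,u)$ for every entry $v$ of $\ba$. Define
\[
W_\lambda(\ba)=\operatorname{span}\{P_\lambda e_v: v\in\ba\},
\qquad
\Phi(\ba)=\sum_\lambda\delta_\lambda\dim W_\lambda(\ba).
\]
Then $1\le\Phi(\ba)\le m$, and appending entries does not decrease $\Phi$. Call $u,v\in C$ \emph{near} if the cell of each over the other has at most $2m$ elements.

\begin{lemma}\label{lem:potential}
\textup{(i)} If the cell of $u\in C$ over $\ba$ is not a singleton, then $\Phi(\ba u)\ge\Phi(\ba)+\frac12$.

\textup{(ii)} Every $D\subseteq C$ contains at least $|D|^2/(2m)$ near ordered pairs.
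\end{lemma}

\begin{proof}
Let $\Pi_{\ba}$ be the orthogonal projection onto $\bigoplus_\lambda W_\lambda(\ba)$. Every vector in this space is constant on the cells over $\ba$. Comparing with the projection onto all such vectors gives
\begin{equation}\label{eq:cell}
\|\Pi_{\ba}e_u\|^2\le \frac{1}{|\text{cell of $u$ over $\ba$}|}.
\end{equation}
In the situation of (i) it follows that
\[
\frac12\le\|e_u-\Pi_{\ba}e_u\|^2
=\sum_\lambda\operatorname{dist}\bigl(P_\lambda e_u,W_\lambda(\ba)\bigr)^2
\le\sum_{\lambda:\,P_\lambda e_u\notin W_\lambda(\ba)}\delta_\lambda
=\Phi(\ba u)-\Phi(\ba).
\]

For (ii), put $\nu(u,v)=\|\Pi_ve_u\|^2=\sum_{\delta_\lambda>0}P_\lambda(u,v)^2/\delta_\lambda$. This is symmetric on $C$ and lies in $[0,1]$. The principal submatrix of $P_\lambda$ on $D$ has rank at most $m$ and trace $\delta_\lambda|D|$. Its squared Frobenius norm is therefore at least $\delta_\lambda^2|D|^2/m$. Hence the mean of $\nu$ on $D\times D$ is at least $1/m$, and $\nu\ge1/(2m)$ on at least a $1/(2m)$ fraction of the pairs. These pairs are near by \eqref{eq:cell}.
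\end{proof}

\subsection{Frames}

The \emph{root} of a tuple is its first entry. The color of a pair $(\ba,\bb)$ of tuples is the array $(c(a_i,b_j))_{i,j}$. Such arrays are ordered lexicographically.

\begin{lemma}\label{lem:frames}
In time $\Ot(|C|^2)$ one can compute a nonempty bounded collection of sets $Q$ of tuples over $C$, all of the same bounded length. Each $Q$ carries a symmetric reflexive relation, whose pairs we call \emph{thin}, such that:
\begin{enumerate}
\item $|Q|=\Theta(|C|)$, and only a bounded number of tuples in $Q$ share a root;
\item the graph of thin pairs on $Q$ is connected and has bounded diameter;
\item for each $\ba\in Q$, the thin pairs $(\ba,\bb)$ have distinct colors.
\end{enumerate}
The construction commutes with relabeling.
\end{lemma}

\begin{proof}
We maintain a set $F$ of tuples, called \emph{frames}, and a bound $k$ on the number of frames per root. Initially $F=C$ and $k=1$. The \emph{row} of $\ba\in F$ is the multiset of colors of the pairs $(\ba,\bb)$ with $\bb\in F$. Call $\ba$ \emph{open} if some color occurs at least twice and at most $2mk$ times in its row.

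As long as at least half of the roots have an open frame, do the following. For each open $\ba$, take the least such color, and form the concatenations $\ba\bb$ for all $\bb\in F$ such that $(\ba,\bb)$ has this color. These are the new frames, and the new bound is $2mk^2$.

Consider a new frame $\ba\bb$. Some $\bb'\ne\bb$ gives the same color with $\ba$. At a position where $\bb$ and $\bb'$ differ, their entries share a cell over $\ba$. So $\Phi(\ba\bb)\ge\Phi(\ba)+\frac12$ by Lemma~\ref{lem:potential}(i), and the process stops after fewer than $2m$ rounds. The length of the frames and $k$ remain bounded. Each round keeps at least half of the roots, so $|F|=\Theta(|C|)$.

In the final $F$, call $(\ba,\bb)$ thin if its color occurs once in the row of $\ba$ and the color of $(\bb,\ba)$ occurs once in the row of $\bb$. This relation is symmetric. It is reflexive because colors detect equality of vertices.

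Let $D$ be the set of roots with no open frame, so $|D|\ge|F|/(2k)$. Let $u,v\in D$ be near, and let $\ba,\bb$ be frames with these roots. If $(\ba,\bb')$ has the color of $(\ba,\bb)$, then the root of $\bb'$ lies in the cell of $v$ over $u$. There are thus at most $2mk$ such frames $\bb'$. Since $\ba$ is not open, there is only one. The same holds with $\ba$ and $\bb$ exchanged, so the pair is thin. By Lemma~\ref{lem:potential}(ii), there are at least $2\theta|F|^2$ thin ordered pairs, where $\theta=1/(16mk^2)$.

Repeatedly delete frames with fewer than $\theta|F|$ remaining thin neighbors. The result does not depend on the order of deletion. It is nonempty, since each deletion removes fewer than $2\theta|F|$ ordered pairs. The sets $Q$ are its connected components. Each has at least $\theta|F|$ members. Each has diameter less than $3/\theta$, because the neighborhoods of every third vertex on a shortest path are disjoint. All steps only require sorting and scanning $O(|F|^2)$ colors.
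\end{proof}

\subsection{From frames to charts}

\begin{lemma}\label{lem:chart}
Let $Q$ be as in Lemma~\ref{lem:frames}, with set of roots $B$. In time $\Ot(|C|^{\omega+\varepsilon/2})$ one can compute, with high probability, a nonempty bounded set of charts with domain $B$, each of size $O(|C|)$. The construction commutes with relabeling.
\end{lemma}

\begin{proof}
\emph{Every frame orders $Q$.} Let $\ell\ge1$ bound the diameter. For each $i\le\ell$, assign independent random elements of $\FF_q$ to the colors, taken in their sorted order. Let $R_i$ be the $Q\times Q$ matrix that has these values on thin pairs and zeros elsewhere. Compute $R=R_1\cdots R_\ell$.

From a given $\ba$, a sequence of $\ell$ colors describes at most one thin walk. Every $\bb\in Q$ is the end of such a walk, since loops are allowed. As polynomials in the random values, the entries of row $\ba$ of $R$ are therefore nonzero and have disjoint sets of monomials. By the Schwartz--Zippel lemma, with high probability every row has distinct entries. Sorting row $\ba$ gives a bijection $\sigma_{\ba}\colon[|Q|]\to Q$.

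\emph{Selecting one orbit.} Let $G$ be the group of permutations of $Q$ that preserve colors and thinness. It preserves $R$, so $\sigma_{g\ba}=g\sigma_{\ba}$. In particular, no nonidentity element of $G$ fixes a frame.

Let $L$ be the $Q\times Q$ matrix that records the color and thinness of each pair, encoded by its rank among the values that occur. Attach to $\ba$ its position $\sigma_{\ba}^{-1}(\ba)$ and the fingerprint of $L$ reordered by $\sigma_{\ba}$. If two frames $\ba,\bb$ have the same position and the same reordered matrix, then $\sigma_{\bb}\sigma_{\ba}^{-1}$ belongs to $G$ and sends $\ba$ to $\bb$. With high probability, the attached data thus identify the $G$-orbits.

All the fingerprints can be read from the diagonal of $ULU'^\top$, where $U(\ba,\bb)=x_{\sigma_{\ba}^{-1}(\bb)}$ and $U'(\ba,\bb)=y_{\sigma_{\ba}^{-1}(\bb)}$. We select the orbit with the least attached data. For $\ba$ in this orbit, let $\pi_{\ba}$ enumerate the roots in their order of first appearance in $\sigma_{\ba}$.

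Since colors detect equality, $G$ induces a group $\bar G$ on $B$, and this group preserves $c$. We have $\pi_{g\ba}=g\pi_{\ba}$. The selected enumerations therefore form a set $\bar G\pi=\pi G'$, where $G'=\pi^{-1}\bar G\pi\le S_{|B|}$ does not depend on the selected $\pi$. This set has at most $|Q|$ members.

\emph{A large abelian subgroup.} The stabilizer in $G$ of a root acts freely on the frames with that root, so it has bounded order. Hence there is a tuple in $B^r$, with $r$ bounded, whose stabilizer in $\bar G$ is trivial. The regular representation of $\bar G$ is then contained in $(\RR^B)^{\otimes r}$.

The principal submatrices of the $P_\lambda$ on $B$ commute with $\bar G$ and sum to the identity. Their column spaces are invariant, have dimension at most $m$, and span $\RR^B$. So every complex irreducible representation of $\bar G$ has degree at most $m^r$. Isaacs and Passman \cite{ip} proved that a finite group has an abelian subgroup whose index is bounded by a function of its largest irreducible degree. Thus $G'$ has an abelian subgroup $E_0$ of index at most a constant $J$.

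Let $H\le G'$ be generated by all elements with at most $J$ conjugates, and let $E$ be the center of $H$. The group $H$ contains $E_0$, and it is generated by $E_0$ and at most $\log_2J$ further such elements. The members of $E_0$ that commute with these further elements lie in $E$. Hence $E$ has index at most $J^{1+\log_2J}$ in $G'$.

An element of $G'$ is determined by the images of $r$ points. We can therefore compute the multiplication table of $G'$, and from it $E$, in time $\Ot(|C|^2)$. The charts are the sets $\pi'E$ with $\pi'\in\pi G'$.
\end{proof}

\subsection{Summary}

\begin{proof}[Proof of Theorem~\ref{thm:charts}]
Compute the colors by Lemma~\ref{lem:colors}, and partition $V$ by diagonal color. On each class $C$, run Lemmas~\ref{lem:frames} and~\ref{lem:chart}, using the same random values for all sets $Q$ of the run. This gives a bounded number of charts, whose domains cover a constant fraction of $C$. Discard duplicate charts, and repeat on the uncovered part of $C$.

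The sizes decrease geometrically, which gives the total size $O(n)$ and the time $\Ot(\tau)$. The type of a chart consists of the diagonal color, the number of the repetition, and the group $E$ written as a sorted list of permutations. We number the types lexicographically.
\end{proof}

\section{Fast Elimination in Permutation Groups}\label{app:solver}

\subsection{Solvers over a normal subgroup}

All groups below are quotients of subgroups of one ambient group, and an element is stored as any ambient representative. A normal subgroup $N$ of $\Gamma$ is \emph{explicit} if it is given as a direct product of $O(n)$ factors, with conversion between representatives and coordinates in time $\Ot(n)$. All arbitrary choices are made by a fixed rule from public data.

A \emph{solver for $\Gamma$ over $N$} uses a given solver for $\Gamma/N$, whose group it keeps equal to $KN/N$. It also maintains
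\begin{itemize}
\item a public \emph{correction map}, which sends each $\gamma\in KN$ to an element of $K\cap\gamma N$;
\item a procedure that draws $n$ public uniform samples from $K\cap N$.
\end{itemize}
Both are trivial to provide when $K=\Gamma$. They implement \textsc{Sample}: correct a sample from $KN/N$ and multiply it by a sample from $K\cap N$.

We call the solver \emph{efficient} if, for $d$ calls of cost at most $\kappa$, each of the following is $(d\kappa\log n)^{O(1)}$: the number of calls passed to the quotient, their costs, the cost of the correction map, and the solver's own time divided by $\tau$.

Let $N_1\le N$ both be normal in $\Gamma$. A solver for $\Gamma$ over $N_1$ and one for $\Gamma/N_1$ over $N/N_1$ combine into a solver for $\Gamma$ over $N$. The correction maps are composed. To sample $K\cap N$, correct a sample from its image modulo $N_1$ and multiply by a sample from $K\cap N_1$. A bounded number of such combinations preserves efficiency.

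\paragraph{Reduction to primitive actions.}
With high probability, $O(\log n)$ samples generate the group that $K$ induces on each $Y_j$. Restrict $Y_j$ to the orbit of $x_j$, which is public, and drop it if it is a point. Otherwise choose a system of maximal proper blocks. Call \textsc{Fix} on the tuple of blocks containing the $x_j$, move $x$ by the element returned, and repeat. Every nontrivial orbit shrinks in each repetition, so a bounded number of repetitions suffices. We may thus assume that $K$ is primitive on every $Y_j$.

\paragraph{Descent.}
Let $M$ be a normal subgroup of $K$. A \emph{normal form for $M$} consists of the following public data:
\begin{itemize}
\item a small action $Z$ of $K/M$,\item a $K$-equivariant map $\varphi\colon Kx\to Z$ whose fibers are the $M$-orbits,
\item a map $\mu\colon Kx\to M$ such that $\mu(y)y$ depends only on $My$.
\end{itemize}
Given a normal form and a solver for $K/M$, we perform \textsc{Fix}$(Y,x)$ as follows. Call \textsc{Fix}$(Z,\varphi(x))$, and let $g\in K$ represent its answer. Return $\mu(gx)g$.

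Since $\varphi(gx)$ is public, so is the point $x^*=\mu(gx)gx$. Let $K^*$ be its stabilizer. The quotient solver now holds the stabilizer of $Mx^*$, which is $K^*M/M$. The map
\begin{equation}\label{eq:correct}
k\longmapsto\mu(kx^*)\,k
\end{equation}
sends each $k\in K^*M$ to an element of $K^*\cap kM$. If $x$ is public and must stay in place, we replace $\mu(y)$ by $\mu(x)^{-1}\mu(y)$ and require the quotient solver to leave $\varphi(x)$ in place.

\subsection{Abelian layers}

\begin{lemma}\label{lem:abelian}
Let $N$ be explicit, with cyclic factors whose orders are prime powers of size $O(n)$. Then $\Gamma$ has an efficient solver over $N$.
\end{lemma}

\begin{proof}
We store $O(n)$ generators of $M=K\cap N$, each of prime power order. Integer combinations of them, and hence uniform samples, are computed by a matrix product in the coordinates of $N$. The correction map lets the solver for $KN/N$ serve as a solver for $K/M$. We construct a normal form for $M$.

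An abelian normal subgroup of a primitive group is either trivial or regular. In the regular case it is elementary abelian and irreducible under conjugation \cite[Section~4.3]{dm}. Evaluate the action on the generators of $M$. Coordinates on which $M$ is trivial are copied into $Z$. On each other coordinate, choose an origin. This identifies $Y_j$ with an irreducible $K$-module $S_j$ over a prime field.

The group $K$ acts on $S=\bigoplus_jS_j$ by affine maps $y\mapsto L_gy+z_g$, where $L_g$ preserves every summand. The subgroup $M$ acts by translations, through a homomorphism $\iota\colon M\to S$ whose image is a $K$-submodule.

Let $J$ be the set of indices $j$ such that $S_j$ is not contained in $\iota(M)+\sum_{j'<j}S_{j'}$. By irreducibility, $S_j$ then meets this submodule trivially. Hence
\[
S=\iota(M)\oplus S_J,\qquad S_J=\bigoplus_{j\in J}S_j .
\]
The projection $\operatorname{pr}\colon S\to S_J$ along $\iota(M)$ commutes with every $L_g$. So
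\begin{equation}\label{eq:affine}
y\longmapsto L_gy+\operatorname{pr}(z_g)
\end{equation}
defines an action of $K/M$ on $S_J$, and it acts on each $S_j$ separately. These sets $S_j$ are the remaining coordinates of $Z$, and on them $\varphi=\operatorname{pr}$. Let $\mu(y)$ be a combination of the generators with $\iota(\mu(y))=\operatorname{pr}(y)-y$.

To compute all this, treat each prime $p$ separately. Form the matrix whose columns are the images of the generators of $p$-power order, followed by bases of the $S_j$ of characteristic $p$ in order. Its first column basis gives $J$. Inverting that basis gives matrices for $\operatorname{pr}$ and for the coefficients of $\mu$. The dimensions sum to $O(n)$ over all primes, so this takes time $\Ot(\tau)$.

Now apply descent. The new group $K^*\cap N$ is $\ker\iota$. It is generated by the $p$-th multiples of the generators in the column bases, together with one element for each other generator, obtained by subtracting the matching combination of basis generators. The number of generators does not grow.

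The new correction map is the old one followed by \eqref{eq:correct}. Its cost grows by $\Ot(\kappa)$ per call. An action passed to the quotient is evaluated by one correction, one evaluation of the given action, and one linear map. The solver is therefore efficient.
\end{proof}

\subsection{Nonabelian layers}

\begin{lemma}\label{lem:simple}
Let $D$ be a normal subgroup of $K$, given as a direct product of $O(n)$ nonabelian simple groups of bounded order, which $K$ permutes with known orbits of bounded size. Let $K$ be primitive on every coordinate of a small action of cost $\kappa$. In time $\Ot(\kappa\tau)$ one can construct a normal form for $D$ whose maps have cost $\Ot(\kappa)$. The stabilizer in $D$ of any given point of $Kx$ can be sampled in the same time.
\end{lemma}

\begin{proof}
Call the product of the simple factors in one $K$-orbit a \emph{bundle}. Bundles are minimal normal subgroups of $K$ of bounded order. Evaluate the action on all $O(n)$ elements of all bundles.

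On $Y_j$, a bundle either acts trivially or acts as a minimal normal subgroup of the induced group. Distinct bundles have distinct nontrivial images, since they commute and are nonabelian. A finite primitive group has at most two minimal normal subgroups, and if it has two, both are regular \cite[Theorem~4.3B]{dm}. So at most two bundles act on $Y_j$, and if two do, each acts regularly.

Form a multigraph on the bundles, with an edge for every coordinate on which two bundles act. Choose a rooted spanning forest, and an origin in the coordinate of each forest edge. Call a point \emph{reduced} if all its forest coordinates are at their origins. Any point can be reduced by an element of $D$ in time $\Ot(n)$. Proceed away from the roots, and use the unique element of each child bundle that moves the coordinate of its parent edge to the origin.

Let $K'$ be the stabilizer of all the origins. Then $K=DK'$, and the reduced points of $Kx$ form one $K'$-orbit. Moreover,
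\[
D\cap K'=\prod_rD_r,
\]
with one factor for each tree $r$. The factor $D_r$ is normal in $K'$. It has bounded order, since each element of the root bundle extends uniquely down the tree. Each coordinate moved by $D$ belongs to a single tree, and the factors $D_r$ of the other trees act trivially on it.

Take a reduced $y\in Kx$. For each tree $r$, scan its coordinates in order. Put $j$ into a set $J_r$ whenever fixing $y_j$ shrinks the stabilizer in $D_r$ of the coordinates already chosen. Then $J_r$ is bounded, and the stabilizer of $y_{J_r}$ in $D_r$ fixes all of $y$. Since $D_r$ is normal in $K'$, the set $J_r$ is the same for every reduced $y\in Kx$. It is therefore public.

To define $\varphi$ on a point, first reduce it to $y$. For each coordinate $j$ of a tree $r$, record the $D_r$-orbit of $(y_{J_r},y_j)$. For each coordinate not moved by $D$, record $y_j$. These values lie in bounded sets on which $K'/(D\cap K')\cong K/D$ acts, and they form $Z$. The action of $g\in K$ on $Z$ is computed by first multiplying $g$ into $K'$ with the reduction procedure.

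The map $\varphi$ is equivariant and constant on $D$-orbits. Conversely, suppose that reduced points $y,y'\in Kx$ have the same image. After moving $y'$ by the groups $D_r$, we may assume $y_{J_r}=y'_{J_r}$ for all $r$. For each coordinate $j$ of tree $r$, some element of $D_r$ then fixes $y_{J_r}$ and sends $y_j$ to $y'_j$. This element fixes $y$, so $y_j=y'_j$. Hence $y=y'$.

Finally, let $\mu$ reduce the point and then minimize each $y_{J_r}$ over $D_r$. The stabilizer in $D$ of a reduced point is the product of its stabilizers in the $D_r$, which we sample factor by factor. The stabilizer of any other point is a known conjugate of such a group.
\end{proof}

After one use of Lemma~\ref{lem:simple}, some simple factors have been cut down to proper subgroups. Adding new layers for them at every call would make the recursion too deep. We avoid this by rebuilding a solver for all the cut factors at once.

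\begin{lemma}\label{lem:extension}
Let $N$ be explicit, with factors of order at most a constant $s$, which $\Gamma$ permutes with bounded orbits. Then $\Gamma$ has an efficient solver over $N$.
\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=1$ being trivial.

\emph{Reduction to one simple group.} Run through the simple groups $T$ of order at most $s$. For each, replace every factor by the intersection of the kernels of its epimorphisms onto $T$, leaving it unchanged if there are none. After $\lceil\log_2s\rceil$ passes, all factors are trivial. This gives a $\Gamma$-invariant series of $N$ of bounded length. Each layer is explicit and is a power of a single $T$.

By combining solvers, it suffices to treat one layer, and Lemma~\ref{lem:abelian} treats abelian $T$. So let $N=\prod_aT_a$, where every $T_a$ is isomorphic to a nonabelian simple group $T$. The group $\Gamma$ permutes the $T_a$ with bounded orbits. We describe one primitive call.

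\emph{The structure of $K\cap N$.} From $O(\log n)$ samples of $H=K\cap N$, find its projections to all factors and to all pairs of factors. This takes time $\Ot(n^2)$. Call $a$ \emph{cut} if the projection $S_a$ of $H$ to $T_a$ is proper, and put $S=\prod_{a\text{ cut}}S_a$. Let $D$ be the projection of $H$ to the other factors.

By Scott's lemma \cite{scott}, a subdirect product of nonabelian simple groups is a direct product of full diagonal subgroups on disjoint sets of factors. This describes $D$, and the projections to pairs determine its diagonals.

The projection $H'$ of $H$ to $S$ has no composition factor $T$, since $|S_a|<|T|$. So $D$ and $H'$ have no nontrivial common quotient, and Goursat's lemma gives $H=D\times H'$. In particular $D\le K$. The group $K$ normalizes both $D$ and $S$. It permutes the diagonals of $D$ with bounded orbits, which we find by conjugating them with $O(\log n)$ samples from $K$.

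\emph{A fresh solver for $K/D$.} We have $KS/DS\cong K/H\cong KN/N$. Through the current correction map, the given quotient solver is a solver for $KS/DS$. The normal subgroup $DS/D\cong S$ of $KS/D$ is explicit, and its factors have order less than $s$. By induction, $KS/D$ has an efficient solver over $DS/D$. We call it the \emph{inner solver}.

Let $\Gamma=K_0\ge K_1\ge\dots\ge K_t=K$ be the groups produced by the earlier primitive calls. Thus $K_i$ is the stabilizer in $K_{i-1}$ of a public point $x_i$. We replay these calls in the inner solver, requiring each $x_i$ to stay in place.

In the $i$-th replay, the action is restricted to $KS\cap K_{i-1}$ and to the orbits of the coordinates of $x_i$. The normal subgroup $D$ fixes $x_i$, so it acts trivially on these orbits, and the call is valid. At the end, the inner solver holds $K/D$. The group of the given quotient solver has not changed, because $K$ maps onto it.

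\emph{The new call.} Apply descent with $M=D$, using Lemma~\ref{lem:simple} and the inner solver. Let $x^*$ and $K^*$ be the results. The new correction map is the composition
\[
K^*N\longrightarrow K^*H\longrightarrow K^*D\longrightarrow K^*
\]
of the old correction map, the inner correction map, and \eqref{eq:correct}. To sample $K^*\cap N$, take a sample of $(K^*D\cap N)/D$ from the inner solver, apply \eqref{eq:correct}, and multiply by a sample from the stabilizer of $x^*$ in $D$.

\emph{Efficiency.} Each inner solver receives $O(d)$ calls of cost $\Ot(\kappa)$. These calls use the original actions and Lemma~\ref{lem:simple}, and they do not involve the old correction map. So the inner correction map has cost $(d\kappa\log n)^{O(1)}$, however expensive the old map is.

The new correction map uses the old one exactly once. Its cost therefore grows additively, and it remains $(d\kappa\log n)^{O(1)}$ after $d$ calls. Every call that an inner solver passes to the quotient needs one further application of a correction map. The sets in these calls remain bounded, since their sizes depend only on the depth of the induction and not on $d$. There are $O(d)$ inner solvers in all, which proves efficiency.
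\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
Apply Lemma~\ref{lem:extension} with $N=\Gamma$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Placements and records}

Compute the charts of Theorem~\ref{thm:charts}. The numbers $k_i$ and the groups $E_i$ are public. From its multiplication table, write each $E_i$ as a product of cyclic groups of prime power order.

A \emph{placement} orders the charts of each type and selects one enumeration from each chart. Write $\pi_{i,a}$ for the enumeration in slot $a$ of type $i$. The public group
\[
\Gamma=\prod_iE_i\wr S_{k_i}
\]
acts regularly on the placements, by permuting the slots and composing the enumerations with elements of the $E_i$. By the size bound in Theorem~\ref{thm:charts}, $\log|\Gamma|=O(n)$. A placement lists every vertex at least once, so it orders $V$ by first appearance.

For enumerations $\pi,\pi'$ from any two charts, let $h(\pi,\pi')$ be the fingerprint of the matrix
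\[
c[\pi,\pi']=\bigl(c(\pi(s),\pi'(s'))\bigr)_{s,s'} .
\]
There are $O(n)$ enumerations. As in Lemma~\ref{lem:chart}, all these fingerprints are the entries of a product of three matrices of size $O(n)$. With high probability, they distinguish all distinct matrices of the same shape.

For charts $X,X'$ of types $i,j$, let $h_{XX'}$ be the least value of $h$ on $X\times X'$. The \emph{$(i,j)$-record} of a placement has one entry for each $a\le k_i$ and $b\le k_j$. This entry consists of the value $h_{XX'}$ of the charts in these slots, together with the set
\[
\bigl\{(\alpha,\beta)\in E_i\times E_j:\ h(\pi_{i,a}\alpha,\ \pi_{j,b}\beta)=h_{XX'}\bigr\}.
\]
The abelian group $E_i\times E_j$ acts on matrices by permuting rows and columns. This set is therefore a coset of a subgroup $R_{ab}$, the stabilizer of the matrix with the least fingerprint. We store it by a representative and the Hermite normal form of $R_{ab}$.

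There are $O(n^2)$ records, each of $\Ot(1)$ bits. For one placement they are computed from $h$ in time $\Ot(n^2)$. The group $\Gamma$ acts on each record by a public rule: it permutes the entries and translates the cosets. This action factors through the $i$-th and $j$-th factors of $\Gamma$, whose product has order $n^{O(1)}$.

\begin{lemma}\label{lem:records}
Two placements have the same records exactly when an automorphism of $A$ carries one to the other. This automorphism is unique.
\end{lemma}

\begin{proof}
Automorphisms preserve types and colors, so they preserve records. Conversely, the least fingerprint and its coset determine $c[\pi_{i,a},\pi_{j,b}]$. Suppose that placements $(\pi_{i,a})$ and $(\pi'_{i,a})$ have equal records. Colors detect equality and the domains cover $V$. Hence $\pi_{i,a}(s)\mapsto\pi'_{i,a}(s)$ is a well-defined permutation of $V$. It preserves $c$, and therefore $A$.
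\end{proof}

It remains to find a placement whose records are public.

\subsection{Fixing a batch of records}

Let $N=\prod_iE_i^{k_i}$. The quotient $\Gamma/N=\prod_iS_{k_i}$ has a solver by Theorem~\ref{thm:solver}, and Lemma~\ref{lem:abelian} extends it to $\Gamma$. We start from an arbitrary placement and apply to it every element that the solver returns. Throughout, the $K$-orbit of the tuple of all records is public. This holds initially since $\Gamma$ is transitive on placements. It persists because the points of a $K$-orbit with a prescribed equivariant image form one orbit of the stabilizer of that image.

\begin{lemma}\label{lem:batch}
Given a public list of $O(n)$ pairs $(i,j)$, the corresponding records can be made public, and $K$ replaced by their stabilizer, with $O(\log n)$ steps of the solver, each of cost $\Ot(1)$.
\end{lemma}

\begin{proof}
First consider, for each record, only its array of values $h_{XX'}$ and subgroups $R_{ab}$. The group merely permutes the entries of this array, so its orbit is bounded. One call to \textsc{Fix} makes all these arrays public.

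Each record is now a point of the abelian group
\[
P=\bigoplus_{a,b}(E_i\times E_j)/R_{ab},
\]
which has order $n^{O(1)}$. The group $K$ acts on it affinely. The linear part permutes the summands and factors through $S_{k_i}\times S_{k_j}$, and we find its image from samples.

For each record we maintain a public $K$-submodule $P'\le P$ modulo which the record is public, starting with $P'=P$. If $P'\ne0$, choose a maximal proper $K$-submodule $P''$ of $P'$. To find one, take a prime $p$ dividing $|P'|$ and compute a composition series of $P'/pP'$. This module has dimension $O(\log n)$. R\'onyai's Las Vegas algorithm \cite{ronyai} finds invariant subspaces over finite fields in polynomial time, so time $\Ot(1)$ suffices with high probability.

The possible positions of the record modulo $P''$ form an affine space over the irreducible module $P'/P''$. This module has bounded dimension, since a group of bounded order acts irreducibly on it. We fix the positions of all the records in these spaces by the procedure of Lemma~\ref{lem:abelian}.

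The spaces need not have bounded size, as $p$ may be large. That procedure, however, uses only that the modules are irreducible and that $K\cap N$ acts by translations. Bounded size is needed only for the coordinates passed to the solver for $\Gamma/N$.

Consider the group that $KN/N$ induces on one such coordinate, either directly or through \eqref{eq:affine}. Its linear part has bounded order. Its translations have bounded rank, and they have bounded exponent because $\Gamma/N$ does. So this group has bounded order. We find it from samples and restrict the coordinate to the orbit of its current value. This orbit is bounded and public, as required.

Now replace $P'$ by $P''$, for all records at once. After $O(\log n)$ steps, every $P'$ is zero.
\end{proof}

\subsection{Summary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a record \emph{settled} if $K$ fixes it. Its orbit is public, so being settled is a public property, and a settled record is public. With high probability, $O(\log n)$ samples generate the image of $K$ in every pair of factors of $\Gamma$. Applying them to all records finds the set $U$ of unsettled records in time $\Ot(n^2)$.

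Put $\ell=n+\lceil\log_2|\Gamma|\rceil=O(n)$. While $U$ is nonempty, draw $8\ell$ of its members independently and uniformly, and fix them by Lemma~\ref{lem:batch}. We claim that with high probability this settles at least half of $U$.

Consider the placement at the start of the round, and let $K_t$ be the stabilizer in $K$ of the first $t$ records drawn. As long as $K_t$ moves more than half of $U$, the next draw gives $K_{t+1}<K_t$ with conditional probability greater than $\frac12$. A chain of subgroups of $\Gamma$ has fewer than $\ell$ proper steps. By a Chernoff bound, the probability that $K_{8\ell}$ still moves more than half of $U$ is $e^{-\Omega(n)}$. Moving the placement by an element of $K$ conjugates all the $K_t$ and leaves this event unchanged. This proves the claim.

After $O(\log n)$ rounds, all records are public. We output $A$ in the vertex order of the final placement. Consider the runs on two relabelings of $A$, and transport both placements to $A$. They have the same records, so by Lemma~\ref{lem:records} they differ by an automorphism. The two output matrices are therefore equal.

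The final group $K$ is the stabilizer in $\Gamma$ of all the records. Indeed, it fixes them, and each step passed only to the stabilizer of data determined by the records. By Lemma~\ref{lem:records}, its elements correspond bijectively to the automorphisms of $A$, and each conversion takes time $\Ot(n)$. Since $\log|K|=O(n)$, a list of $O(n)$ uniform samples generates the automorphism group with high probability.

The charts and records take time $\Ot(\tau)$. The solver performs $O(\log^2n)$ steps of cost $\Ot(1)$, which take time $\Ot(\tau)$ by Lemma~\ref{lem:abelian} and Theorem~\ref{thm:solver}. The total is $\Ot(n^{\omega+\varepsilon/2})=O(n^{\omega+\varepsilon})$. Every failure event depends only on the seed and the isomorphism class, so one union bound covers all $n!$ relabelings.
\end{proof}

\end{document}
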